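# Polynomial convergence rates for Good's penalized likelihood estimator in normal deconvolution

Claude

*Autonomous unpublished manuscript*

*We study Good's maximum penalized likelihood estimator for deconvolution with known normal errors, in any fixed dimension. Its behavior is governed by the potential $V=\Delta\sqrt{f_o}/\sqrt{f_o}$ of the unknown density. Suppose that $V$ grows like $|x|^{2p-2}$ with $p>2$, and allow any smoothing parameter bounded below by a power of $n$. Then a polynomial $L^1$ rate is attainable if and only if $V$ is entire of order less than $p$. For orders $\rho\in[p/(p-1),p)$, a data-driven version attains the minimax exponent, which is $(p-\rho)/(2p+p\rho-4\rho)$. Among all densities, the normal ones are the only ones at which both Good's estimator and an estimator with nonrandom kernel converge polynomially.*

## 1. Introduction

This paper asks whether penalized likelihood can outperform kernel methods in deconvolution. We observe

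$$Y_i=X_i+Z_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the $X_i$ have an unknown density $f_o$ on $\mathbb R^d$, the $Z_i$ have the standard normal density $\phi$, and all are independent. Write $Kf=\phi*f$ and $g_o=Kf_o$, and let $G_n$ be the empirical distribution of the $Y_i$. With the first roughness penalty of Good (1971), the estimator is $f_{nh}=(u_{nh})^2$, where $u_{nh}$ solves

$$\begin{aligned}&\text{minimize}\quad L_h(u)=-\int\log K(u^2)\,dG_n+\|u\|_2^2+h^2\|\nabla u\|_2^2\\&\text{subject to}\quad u\in W^{1,2}(\mathbb R^d),\ u\ge0.\end{aligned}\tag{1.2}$$

For univariate observations without errors, Eggermont and LaRiccia (1999) enclosed this estimator between two kernel estimators and deduced the $L^1$ rate $n^{-2/5}$. Their declared motive was indirect estimation. They regarded penalized likelihood as much better suited to deconvolution than kernel methods, but saw little prospect of proving rates for it.

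The classical theory of (1.1) gives no sign of such an advantage. Over classes of finite smoothness the minimax rates are logarithmic, and kernel estimators attain them; see Carroll and Hall (1988) and Fan (1991). Faster rates are available for supersmooth densities; see Pensky and Vidakovic (1999), Lacour (2006) and Butucea and Tsybakov (2008). These rates are polynomial when the characteristic function of $f_o$ decays like a normal one. The polynomial rates of Kim and Sen (2026), for a smooth maximum likelihood estimator of normal mixtures, belong to the same regime. For penalized likelihood with a quadratic penalty, Cai, Gu and Kenney (2021) proved consistency.

We show that Good's estimator responds to a different kind of smoothness, that of the *potential*

$$V=\frac{\Delta w}{w}=\tfrac12\Delta\log f_o+\tfrac14|\nabla\log f_o|^2,\qquad w=(f_o)^{1/2}.\tag{1.3}$$

On infinite-dimensional classes of light-tailed densities with entire potential, it converges polynomially, with the minimax exponent. At every member of these classes, all estimators with nonrandom kernels fail to converge polynomially. The reverse happens at every nonnormal finite mixture of normal densities. Thus the close relation between the two methods for direct observations breaks down completely under normal errors.

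The nearest statistical work concerns log-density models, as in Koo and Chung (1998) and Efron (2016). In particular, Wager (2015) finds the local minimax risk, up to constants, for $n^{-1/2}$-perturbations of a known normal density whose log-density has geometrically decaying Hermite coefficients. Our classes are fixed, and the estimator is given no carrier density.

In regularization theory it is well known that rates follow from source conditions on the gradient of the penalty, which here is $-V$. See Eggermont (1993), Burger and Osher (2004), Werner and Hohage (2012) and, for second-order conditions, Sprung and Hohage (2019). That idea underlies our upper bounds. We also borrow the covering of normal mixtures by Taylor expansion [Ghosal and van der Vaart (2001)], their comparison through moments [see Wu and Yang (2020)] and the selection rule of Lepskii (1990).

As for direct observations, (1.2) omits the pdf constraint and $f_{nh}$ is a sub pdf. We write $\mathrm H(f,g)=\|f^{1/2}-g^{1/2}\|_2^2$. For sub pdfs, $\mathrm H(f,g)\le\|f-g\|_1\le2\mathrm H(f,g)^{1/2}$.

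## 2. The main results

For $p>2$ and $A\ge1$, let $\mathcal T(p,A)$ be the class of positive $C^2$ pdfs whose potential satisfies

$$A^{-1}|x|^{2p-2}-A\le V(x)\le A(1+|x|^{2p-2}),\qquad x\in\mathbb R^d.\tag{2.1}$$

This is a tail condition: it implies $-\log f_o(x)\asymp|x|^p$ at infinity. Let $\mathcal F(p,\rho,A)$ consist of those members of $\mathcal T(p,A)$ for which $V$ extends to an entire function with

$$|V(z)|\le A\exp(A|z|^\rho),\qquad z\in\mathbb C^d.\tag{2.2}$$

For example, let $P$ be a polynomial of even degree $p\ge4$ with positive definite leading form, and let $\psi$ be a real trigonometric sum. The density proportional to $e^{-P+\psi}$ belongs to $\mathcal F(p,\rho,A)$ for every $\rho\ge1$ and large $A$.

The smoothing parameter is chosen from the grid $\mathcal H_n=\{2^{-j}:j\ge1,\ 2^{-j}\ge n^{-1/2}\}$. Let $\hat h$ be the largest $h\in\mathcal H_n$ such that

$$\mathrm H(f_{nh},f_{nk})\le\frac{(\log n)^{2d+2}}{nk^2}\qquad\text{for all }k\in\mathcal H_n,\ k\le h.\tag{2.3}$$

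This rule does not involve $p$, $\rho$ or $A$.

**THEOREM 2.4.** *Let $p>2$ and $p/(p-1)\le\rho<p$, and set*

$$a=\frac{p-\rho}{2p+p\rho-4\rho}.$$

(a) *For every $A$,*

$$\sup_{f_o\in\mathcal F(p,\rho,A)}\mathbb E\|f_{n\hat h}-f_o\|_1\le n^{-a+o(1)}.$$

(b) *For $A\ge A_o(d,p,\rho)$, with the infimum over all estimators,*

$$\inf_{\tilde f}\ \sup_{f_o\in\mathcal F(p,\rho,A)}\mathbb E\|\tilde f-f_o\|_1\ge n^{-a-o(1)}.$$

The exponent does not depend on $d$. It equals $1/4$ at $\rho=2$ and $1/3$ at $\rho=p/(p-1)$. In particular, the examples above are estimated at the rate $n^{-1/3+o(1)}$ or better.

Polynomial rates also occur with heavier tails.

**THEOREM 2.5.** *Let $f_o$ be a positive $C^2$ pdf with $V=K\omega_o$, where $\omega_o$ is continuous, $\liminf_{|y|\to\infty}\omega_o(y)>0$ and $\mathbb E|\omega_o(Y)|^3<\infty$. Then*

$$\mathbb E\|f_{n\hat h}-f_o\|_1=\mathcal O\big(n^{-1/4}(\log n)^{d+1}\big).$$

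This covers all normal densities, for which $V$ is quadratic and $\omega_o=V-\text{const}$. It also covers the logarithms of gamma and Weibull variables, that is, these laws observed with multiplicative lognormal errors. There $V$ is a combination of $1$, $e^{tx}$ and $e^{2tx}$, and $K$ maps $e^{ty-t^2/2}$ to $e^{tx}$.

Next we show that analyticity of $V$ cannot be dispensed with. Say that *Good's estimator converges polynomially* at $f_o$ if there are $b,c>0$ and smoothing parameters $h\ge n^{-b}$ such that $\mathbb E\|f_{nh}-f_o\|_1=\mathcal O(n^{-c})$. Here $h$ may depend on the data and on $f_o$.

**THEOREM 2.6.** (a) *Let $f_o$ be any pdf at which Good's estimator converges polynomially. Then $f_o$ has a positive smooth version, whose potential is entire of finite order.*

(b) *Let $f_o\in\mathcal T(p,A)$. Good's estimator converges polynomially at $f_o$ if and only if $V$ is entire of order less than $p$.*

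Say that *kernel estimators converge polynomially* at $f_o$ if $\mathbb E\|k_n*dG_n-f_o\|_1=\mathcal O(n^{-c})$ for some $c>0$ and some nonrandom $k_n\in L^1(\mathbb R^d)$. The kernels may depend on $f_o$.

**THEOREM 2.7.** *Let $f_o$ be any pdf. Good's estimator and kernel estimators both converge polynomially at $f_o$ if and only if $f_o$ is normal.*

Giving up translation invariance does not rescue linear methods. Call an estimator *linear* if it has the form $\tilde f(x)=\int\Lambda_n(x,y)\,dG_n(y)$, with $\Lambda_n$ nonrandom and integrable in $x$.

**THEOREM 2.8.** *Let $p\ge4$ be even, and let $f_\theta\propto\exp\{-|x|^p+\cos(x_1-\theta)\}$, $0\le\theta\le2\pi$. For large $n$, every linear estimator satisfies*

$$\sup_\theta\mathbb E_\theta\|\tilde f-f_\theta\|_1\ge\exp\{-C(\log n)^{1-1/p}\log\log n\}.$$

On this family the risk of $f_{n\hat h}$ is at most $n^{-1/3+o(1)}$. We do not determine the factors $n^{o(1)}$ in Theorem 2.4, and we make no claim of optimality for $\rho<p/(p-1)$ or in Theorem 2.5.

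## 3. The main approach

Both $w$ and $u_{nh}$ are ground states of Schrödinger operators, and we compare them through their potentials. For $W$ locally bounded and bounded below, put

$$q_W(e)=\int|\nabla e|^2+We^2,\qquad e\in W^{1,2}(\mathbb R^d).\tag{3.1}$$

If $u$ is a positive $C^1$ solution of $\Delta u=Wu$, then

$$q_W(e)\ge\int u^2|\nabla(e/u)|^2.\tag{3.2}$$

For compactly supported $e$ this is an identity, obtained by integration by parts, and no lower bound on $W$ is needed. The general case follows by a cutoff and Fatou's lemma.

The first tool is the Euler equation; compare de Montricher, Tapia and Thompson (1975).

**THEOREM 3.3.** *Problem (1.2) has a unique solution $u$. It is smooth and positive, and*

$$\|u\|_2^2+h^2\|\nabla u\|_2^2=1.\tag{3.4}$$

*Its potential $V_{nh}=\Delta u/u$ is entire, and with $C$ depending only on $d$,*

$$|V_{nh}(z)|\le C(1+h^{-2})e^{|z|^2/2},\qquad z\in\mathbb C^d.\tag{3.5}$$

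The bias is measured with the help of two nonrandom trial functions. Fix $B\ge1$. Call $(\omega,v)$ *admissible* for $h$ if $v\in W^{1,2}$ is positive, $h^2|\omega|\le\frac12$, and $W=K\omega$ satisfies

$$W\ge-B,\qquad q_W(e)\ge B^{-1}\|e\|_2^2\quad\text{for all }e\perp w.\tag{3.6}$$

Orthogonality is in $L^2$. With $\gamma=(1-h^2\omega)K(v^2)$, set

$$\mathcal B_h(\omega,v)=h^4+\|(W-V)w\|_2^2+q_{1+|W|}(v-w)+\frac1{h^2}\int\frac{(\gamma-g_o)^2}{\gamma}.\tag{3.7}$$

From now on $N=\log n$.

**THEOREM 3.8 (The variance).** *Let $f_o$ be a positive $C^2$ pdf with $w\in W^{2,2}$ and $\mathbb P(|Y|>t)\le Be^{-t/B}$ for $t>0$. Let $0<h\le1$, and let $(\omega,v)$ be admissible. Then, with probability at least $1-Cn^{-2}$,*

$$\mathrm H(f_{nh},f_o)\le C\Big\{\frac{N^{2d+1}}{nh^2}+\mathcal B_h(\omega,v)\Big\},$$

*where $C$ depends only on $B$ and $d$.*

We write $x\preceq y$ for $x\le n^{o(1)}y$. Constants and $o(1)$ terms are uniform over the class under discussion, and do not depend on $h$, on points of evaluation or on multi-indices. The value of $C$ may change from line to line.

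**THEOREM 3.9 (The bias).** *In the settings of Theorems 2.4 and 2.5, the conditions on $f_o$ in Theorem 3.8 and the following statements hold with a fixed $B$.*

(a) *For $f_o\in\mathcal F(p,\rho,A)$, large $n$ and $0<h\le n^{a-1/2}$, there is an admissible pair with $\mathcal B_h\preceq n^{-2a}$.*

(b) *For $f_o$ as in Theorem 2.5 and small $h$, there is an admissible pair with $\mathcal B_h\le Ch^2$.*

We shall work with polynomials of degree $m\sim\mu N/\log N$, with $\mu>0$ fixed. Then

$$C^m\preceq1,\qquad(\log N)^m\preceq1,\qquad m^m=n^{\mu+o(1)},\qquad N^m=n^{\mu+o(1)}.\tag{3.10}$$

So the following form of the Remez inequality costs nothing in the exponents.

**LEMMA 3.11** [Brudnyi and Ganzburg (1973)]. *Let $E$ be a subset of the unit ball of $\mathbb R^d$ with measure at least $c>0$. If $P$ is a polynomial of degree at most $m$, $m\ge1$, then all its coefficients are bounded by $C^m\int_E|P|$, where $C=C(c,d)$.*

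The usual statement bounds the supremum of $|P|$ on the ball, and hence the coefficients, by $C^m\sup_E|P|$. To get the lemma, apply it to the part of $E$ on which $|P|$ is at most twice its mean.

Finally, for a multi-index $j$, let $\mathrm{He}_j(y)=\mathbb E(y+\mathrm iZ)^j$ be the Hermite polynomial, so that $K\mathrm{He}_j(x)=x^j$. If $\int\xi^2/\phi<\infty$ and $\int\xi=0$, then Parseval's identity and $j!\ge(|j|/C)^{|j|}$ give

$$\int\frac{\xi^2}{\phi}=\sum_j\frac1{j!}\Big(\int\mathrm{He}_j\,\xi\Big)^2\le\sum_{s\ge1}\Big(\frac Cs\Big)^s\max_{|j|=s}\Big(\int\mathrm{He}_j\,\xi\Big)^2.\tag{3.12}$$

Sections 4–6 prove the theorems of this section, and Sections 7–10 those of Section 2.

## 4. Ground states

We use the local maximum principle, Harnack's inequality and interior estimates for elliptic equations as in Gilbarg and Trudinger (1983), Chapters 3 and 8.

**PROOF OF THEOREM 3.3.** Since $K(u^2)\le\|u\|_2^2$, minimizing sequences are bounded in $W^{1,2}$. By Rellich's theorem and the decay of $\phi$, each $K(u^2)(Y_i)$ is continuous along weakly convergent sequences. So a minimizer $u\ne0$ exists. Because $L_h(|u|)=L_h(u)$, it is also an unconstrained minimizer, and therefore

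$$h^2\Delta u=(1-D)u,\qquad D(x)=\int\frac{\phi(x-y)}{K(u^2)(y)}\,dG_n(y).$$

Thus $u$ is smooth and positive, and $V_{nh}=(1-D)/h^2$. Multiplying by $u$ and integrating gives (3.4).

For any competitor $v$, the inequality $-\log t\ge1-t$ and (3.4) give $L_h(v)-L_h(u)\ge h^2q_{V_{nh}}(v)$. By (3.2), a second minimizer is a multiple of $u$, and by (3.4) it equals $u$.

Apply (3.2) to the translates of a fixed even test function $\zeta$. This gives $\int D(x+t)\zeta(t)^2\,dt\le C(1+h^2)$. Since $D(x+t)+D(x-t)\ge2e^{-|t|^2/2}D(x)$, we get $D\le C(1+h^2)$ on $\mathbb R^d$. Now (3.5) follows from $|D(x+\mathrm iy)|\le e^{|y|^2/2}D(x)$. □

**LEMMA 4.1.** *For $f_o\in\mathcal T(p,A)$,*

$$C^{-1}e^{-C|x|^p}\le w(x)\le Ce^{-|x|^p/C},\qquad|\nabla w(x)|\le C.$$

*For $f_o$ as in Theorem 2.5, $w(x)\le Ce^{-|x|/C}$. In both cases $w\in W^{2,2}$.*

**PROOF.** Since $V$ is bounded below, $w(x)$ is at most a constant times the $L^2$ norm of $w$ on the unit ball about $x$. So $w\le C$, and $w\to0$ at infinity.

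The function $e^{-t|x|^p}$ has potential $t^2p^2|x|^{2p-2}-tp(p+d-2)|x|^{p-2}$. Outside a fixed ball we have $V>0$, and this function is a supersolution of $-\Delta+V$ for small $t$ and a subsolution for large $t$. The comparison principle gives the upper bound. Hence a fixed ball carries half the mass of $f_o$, and Harnack's inequality bounds $w$ below on any fixed ball. Comparison now gives the lower bound. As $w$ and $\Delta w=Vw$ are bounded, so is $\nabla w$.

In the second case $\liminf V>0$, and we compare with $e^{-t|x|}$. Also $\|Vw\|_2^2\le\mathbb E\,\omega_o(Y)^2$ by Jensen's inequality. So in both cases $\Delta w\in L^2$. □

For $f_o\in\mathcal T(p,A)$ it follows that

$$\mathbb E|X|^s\le C^ss^{s/p}\quad(s\ge1),\qquad\mathbb P(|Y|>t)\le Ce^{-t^2/C}.\tag{4.2}$$

Moreover, since $g_o(y)/\phi(y)=\int e^{x\cdot y-|x|^2/2}f_o(x)\,dx$,

$$C^{-1}\le g_o(y)/\phi(y)\le C\exp\big(C|y|^{p/(p-1)}\big).\tag{4.3}$$

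As $p/(p-1)<2$, the upper bound justifies each use of (3.12) below.

**LEMMA 4.4.** *There are $M,c>0$ such that $q_W(e)\ge c\|e\|_2^2$ for all $e\perp w$ in each of the following cases:*

(a) *$W=V\wedge M$, uniformly over $f_o\in\mathcal T(p,A)$;*

(b) *$W=K(\omega_o\wedge M)$, for $f_o$ as in Theorem 2.5.*

**PROOF.** Suppose not. Then there are $w_k$ and unit vectors $e_k\perp w_k$ with $q_{W_k}(e_k)\le1/k$, where $W_k=V_k\wedge k$ in case (a) and $W_k=K(\omega_o\wedge k)$ in case (b).

In case (a), Lemma 4.1 lets us pass to a subsequence along which $w_k\to w>0$ in $L^2$ and locally uniformly, and $W_k\to V$ weak\* in $L^\infty$ on every ball. Then $\Delta w=Vw$, and so $w\in C^1$. In case (b) the same holds with $w_k=w$. In both cases $W_k\ge-C$ everywhere, and $W_k\ge c_o>0$ outside a fixed ball.

Thus $e_k$ is bounded in $W^{1,2}$. A subsequence converges weakly, and in $L^2$ on every ball, to some $e\perp w$. For large $R$,

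$$\|\nabla e\|_2^2+\int_{|x|\le R}Ve^2+c_o\Big(1-\int_{|x|\le R}e^2\Big)\le0.$$

Letting $R\to\infty$ gives $q_V(e)+c_o(1-\|e\|_2^2)\le0$. By (3.2), $e$ has norm one and is a multiple of $w$, a contradiction. □

## 5. Proof of the variance theorem

Put $\tau=1-h^2\omega$, so that $\frac12\le\tau\le\frac32$, and put $\delta=N^{2d+1}/n$. Since $\|u\|_2^2=\int\tau K(u^2)+h^2\int Wu^2$, we have for every $u\neq0$,

$$L_h(u)+\int\log\frac{g_o}{\tau}\,dG_n=-\int\log\frac{\tau K(u^2)}{g_o}\,dG_n+\int\tau K(u^2)+h^2q_W(u).\tag{5.1}$$

We first bound the likelihood term uniformly over all sub pdfs $f$. With probability at least $1-Bn^{-2}$, all observations lie in the ball $|y|\le3BN$. Cover this ball by $\mathcal O(N^d)$ unit cubes. Since $|Kf(z)|\le e^{|\operatorname{Im}z|^2/2}$, the Taylor coefficients of $Kf$ at the center of each cube are bounded by $e^{d/2}$. Keeping $\mathcal O(N^d)$ of them, rounded to multiples of $n^{-3}$, approximates $Kf$ on the cube to within $Cn^{-3}$.

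Hence there is a family of at most $\exp(CN^{2d+1})$ nonnegative functions $\bar g$, vanishing off the ball, with the following property. For each sub pdf $f$, some member satisfies $Kf\le\bar g\le Kf+Cn^{-3}$ on the ball.

Now $\mathbb E\prod_i(\tau\bar g/g_o)(Y_i)=(\int\tau\bar g)^n$. Use Markov's inequality, a union bound and $\log t\le t-1$. With probability at least $1-Cn^{-2}$,

$$\int\log\frac{\tau Kf}{g_o}\,dG_n\le\int\tau Kf-1+C\delta\qquad\text{for all sub pdfs }f.\tag{5.2}$$

The same argument for the single product $\prod_i(g_o/\gamma)(Y_i)$ gives, with probability at least $1-n^{-2}$,

$$\int\log\frac{g_o}{\gamma}\,dG_n\le\int\frac{g_o^2}{\gamma}-1+C\delta=\int\frac{(\gamma-g_o)^2}{\gamma}+1-\int\gamma+C\delta.\tag{5.3}$$

Let $u=u_{nh}$. By (5.1)–(5.3), the inequality $L_h(u)\le L_h(v)$ yields

$$q_W(u)\le q_W(v)+C\mathcal E,\qquad\mathcal E=\delta h^{-2}+\mathcal B_h(\omega,v).\tag{5.4}$$

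The rest is deterministic. Since $\mathrm H\le2$, we may assume $\mathcal E\le1$. Put $r=\|(W-V)w\|_2$ and $\kappa=\int(W-V)w^2$, so that $|\kappa|\le r\le\mathcal E^{1/2}$. Integration by parts gives, for real $t$ and $e\in W^{1,2}$,

$$q_W(tw+e)=t^2\kappa+2t\int(W-V)we+q_W(e).\tag{5.5}$$

Taking $t=1$ and $e=v-w$ shows that $q_W(v)\le\kappa+\mathcal E$. Hence $q_W(u)\le\kappa+C\mathcal E$. As $W\ge-B$, this implies $\|\nabla u\|_2\le C$, and then (3.4) gives $1-\|u\|_2^2\le Ch^2$.

Write $u=tw+e$ with $e\perp w$. Then $0\le t\le1$, $\|e\|_2\le1$ and $1-t^2\le Ch^2+\|e\|_2^2$. By (3.6) and (5.5),

$$B^{-1}\|e\|_2^2\le(1-t^2)r+2r\|e\|_2+C\mathcal E\le3r\|e\|_2+C\mathcal E,$$

where we used $h^2r\le\mathcal E$. So $\|e\|_2^2\le C\mathcal E$, and $\mathrm H(f_{nh},f_o)=(1-t)^2+\|e\|_2^2\le C\mathcal E$. □

## 6. Proof of the bias theorem

The conditions on $f_o$ follow from Lemma 4.1.

For part (b), take $\omega=\omega_o\wedge(2h^2)^{-1}$ and $v=w$. This pair is admissible for small $h$, by Lemma 4.4(b). By Jensen's inequality,

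$$\|(W-V)w\|_2^2\le\mathbb E(\omega_o-\omega)^2(Y)\le2h^2\,\mathbb E|\omega_o(Y)|^3.$$

The last term of (3.7) is at most $2h^2\,\mathbb E\,\omega_o(Y)^2$. This proves (b).

For part (a), set

$$\alpha=\frac1\rho-\frac1p,\qquad\beta=\frac12-\frac1p,\qquad\mu=\frac1{2(\alpha+\beta)}.\tag{6.1}$$

Then $a=\mu\alpha$, and the assumptions read $0<\alpha\le2\beta$ and $h\le n^{-\mu\beta}$. In particular, $h^4\le n^{-2a}$. Let $m\sim\mu N/\log N$ be even.

*A polynomial majorant of $V$.* Let $R=m^{1/\rho}$. By (2.2) and Cauchy's estimate, the coefficient of $x^k$ in $V$ is at most $C^mR^{-|k|}$ in modulus. If $P$ is the Taylor polynomial of degree $m-1$, then for a suitable $C_0$,

$$|V(x)-P(x)|\le(C_0|x|/R)^m\qquad\text{for all }x\in\mathbb R^d.$$

For $|x|\le R/2$ this follows by summing the Taylor series. For $|x|>R/2$, each of $|P|$ and $|V|$ obeys such a bound, the latter by (2.1). Hence the polynomial $Q(x)=P(x)+(C_0|x|/R)^m=\sum_kQ_kx^k$ satisfies, by (4.2) and (3.10),

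$$Q\ge V,\qquad|Q_k|\preceq N^{-|k|/\rho},\qquad\|(Q-V)w\|_2\le C^mm^{-\alpha m}\preceq n^{-a}.\tag{6.2}$$

*The choice of $\omega$.* Let $\Omega=\sum_kQ_k\mathrm{He}_k$, so that $K\Omega=Q$. For $|k|\le m$ we have $|\mathrm{He}_k(y)|\le C^m(|y|+\sqrt N)^{|k|}$. Since $\frac12-\frac1\rho=\beta-\alpha$ and $(1+t)^m\le e^{m+mt^2}$,

$$|\Omega(y)|\preceq S\exp(m|y|^2/N),\qquad S=n^{\mu(\beta-\alpha)_+}\le n^{1/2}.\tag{6.3}$$

Let $T=C_1\sqrt N$, take $M$ from Lemma 4.4(a), and put

$$\omega=\Omega\,\mathbb I(|y|\le2T)+M_n\,\mathbb I(|y|>T),\qquad M_n=2M+2\sup_{|y|\le2T}|\Omega(y)|.$$

Then $\|\omega\|_\infty\preceq S$, so that $h^2\|\omega\|_\infty\preceq n^{-\mu\beta}\to0$. Because $m/N\to0$, (6.3) and (4.2) allow us to fix $C_1$ so large that, for large $n$,

$$\mathbb E(\omega-\Omega)^2(Y)\le n^{-2},\qquad\sup_{|x|\le T}\mathbb E\big[|\Omega(x+Z)|\,\mathbb I(|Z|>T)\big]\le n^{-1}.\tag{6.4}$$

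For $|x|\le T$ it follows that $W(x)\ge Q(x)-1/n$. For $|x|>T$ we have $\mathbb P(|x+Z|>T)\ge\frac12$, and so $W(x)\ge M$. Thus $W\ge(V\wedge M)-1/n$, and (3.6) holds by Lemma 4.4(a). Jensen's inequality and (6.4) give $\|(W-Q)w\|_2\le1/n$, whence $\|(W-V)w\|_2\preceq n^{-a}$.

*The choice of $v$ when $\alpha\le\beta$.* Take $v=w$. The last term of (3.7) is at most $2h^2\|\omega\|_\infty^2\preceq n^{-2\mu\beta}S^2=n^{-2a}$, and we are done.

*The choice of $v$ when $\beta<\alpha\le2\beta$.* Now $S=1$. We seek $v^2=f_o+h^2\psi$ with $K\psi$ close to $\Omega g_o$, so that the terms of order $h^2$ in $\gamma-g_o$ nearly cancel. This is done by matching moments.

Put $c_j=\int\mathrm{He}_j\,\Omega\,g_o$. The product formula for Hermite polynomials gives

$$c_j=\sum_kQ_k\sum_{l\le j,\ l\le k}\binom jl\binom kl\,l!\ \mathbb EX^{j+k-2l}.$$

Let $N_j=|j|\vee N$. By Cauchy–Schwarz, (4.2) and $|l|\le|k|\le N$,

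$$l!\,|\mathbb EX^{j+k-2l}|\le C^{|j|+|k|}N^{|l|}N_j^{|j-l|/p}N^{|k-l|/p}\le C^{|j|+|k|}N_j^{|j|/p}N^{|k|(1-1/p)}.$$

Since $1-\frac1p-\frac1\rho=2\beta-\alpha\ge0$, (6.2) gives

$$|c_j|\preceq S'C^{|j|}N_j^{|j|/p},\qquad S'=n^{\mu(2\beta-\alpha)}\le n^{1/2}.\tag{6.5}$$

Let $J=\lceil4N/(\beta\log N)\rceil$ and $\ell=m^{1/p}$. Define

$$\psi(x)=\ell^{-d}\big(1-|x/\ell|^2\big)_+\,\pi(x/\ell),$$

where $\pi(t)=\sum_{|j|\le J}\pi_jt^j$ is determined by $\int x^j\psi=c_j$ for $|j|\le J$. This linear system has a positive definite Gram matrix, and its solution satisfies

$$\int(1-|t|^2)_+\,\pi(t)^2\,dt=\sum_{|j|\le J}\pi_jc_j\ell^{-|j|}.$$

By Lemma 3.11 the left side is at least $C^{-J}\max_j|\pi_j|^2$. By (6.5) and (3.10), $|c_j|\ell^{-|j|}\preceq S'$ for $|j|\le J$. Hence $|\psi|+|\nabla\psi|\preceq S'$.

Note that $h^2S'\le n^{-a}$, while $w\ge C^{-m}$ on the support of $\psi$. So for large $n$, the function $v=(f_o+h^2\psi)^{1/2}$ is well defined and $v^2\ge f_o/2$. From

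$$v-w=\frac{h^2\psi}{v+w},\qquad\nabla(v-w)=\frac{\frac12h^2\nabla\psi-(v-w)\nabla w}{v}$$

and $\|W\|_\infty\preceq1$, we obtain $q_{1+|W|}(v-w)\preceq n^{-2a}$.

Finally, let $\xi=K\psi-\Omega g_o$. Then $\int\mathrm{He}_j\,\xi=\int x^j\psi-c_j$ vanishes for $|j|\le J$, and obeys the bound (6.5) for all $j$. By (3.12), for large $n$,

$$\int\frac{\xi^2}{\phi}\preceq n\sum_{s>J}\Big(\frac{C(s\vee N)^{2/p}}{s}\Big)^s\le n\sum_{s>J}N^{-\beta s}\le n^{-3}.$$

Now $\gamma\ge g_o/4\ge\phi/C$, and

$$\gamma-g_o=h^2(\Omega-\omega)g_o-h^4\omega\Omega g_o+h^2(1-h^2\omega)\xi.$$

Together with (6.4), this bounds the last term of (3.7) by $n^{o(1)}(h^2n^{-2}+h^6)\preceq n^{-2a}$. □

## 7. The smoothing parameter and the upper bounds

**PROOF OF THEOREMS 2.4(a) AND 2.5.** In the first case, write the bound of Theorem 3.9(a) as $\eta_nn^{-2a}$ with $1\le\eta_n\preceq1$, and set $h_*=\eta_n^{-1/2}n^{a-1/2}$. In the second case, set $h_*=n^{-1/4}$. In either case $\mathcal B_h\le C/(nh^2)$ for $h\le h_*$. So Theorem 3.8 shows that, outside an event of probability at most $CNn^{-2}$,

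$$\mathrm H(f_{nh},f_o)\le\frac{CN^{2d+1}}{nh^2}\qquad\text{for all }h\in\mathcal H_n,\ h\le h_*.$$

Let $h'$ be the largest grid point not exceeding $h_*$. For large $n$ it exists, exceeds $h_*/2$ and, by the triangle inequality, satisfies (2.3). Therefore $\hat h\ge h'$, and

$$\mathrm H(f_{n\hat h},f_o)\le2\mathrm H(f_{n\hat h},f_{nh'})+2\mathrm H(f_{nh'},f_o)\le\frac{CN^{2d+2}}{nh_*^2}.$$

The exceptional event contributes at most $CNn^{-2}$ to the risk. Both theorems now follow from $\|f-g\|_1\le2\mathrm H(f,g)^{1/2}$. □

## 8. The minimax lower bound

**PROOF OF THEOREM 2.4(b).** Let $U$ be the convolution of $|x|^p$ with a Schwartz pdf whose Fourier transform has compact support. Then $U$ is entire of exponential type, and on $\mathbb R^d$,

$$\nabla U=p|x|^{p-2}x+\mathcal O(1+|x|^{p-2}),\qquad\Delta U=\mathcal O(1+|x|^{p-2}).$$

Let $f_*$ be the pdf proportional to $e^{-U}$. Suppose that $\psi$ is entire and real on $\mathbb R^d$, and that

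$$|\psi(z)|\le\exp(|\operatorname{Im}z|^\rho).\tag{8.1}$$

By Cauchy's estimates and (1.3), the pdf proportional to $f_*e^\psi$ lies in $\mathcal F(p,\rho,A_o)$, with $A_o$ independent of $\psi$.

Keep the notation (6.1), fix $\mu'>\mu$, and let $m\sim\mu'N/\log N$. Put $R=m^{1/\rho}$, $\ell=m^{1/p}$ and $\varepsilon=e^{-2m}(\ell/R)^m$, so that $\varepsilon=n^{-\mu'\alpha+o(1)}$. For a unit vector $\theta=(\theta_j)_{1\le|j|\le m}$, define

$$\psi_\theta(x)=\varepsilon\sum_j\theta_j\,\sigma(x)^j,\qquad\sigma(x)=\frac R\ell\Big(\sin\frac{x_1}R,\dots,\sin\frac{x_d}R\Big).$$

Then $|\psi_\theta(z)|\le(m+1)^de^{-2m}\exp(m|\operatorname{Im}z|/R)$. Since $mt/R\le m+t^\rho$ for $t\geq0$, (8.1) holds for large $n$. Let $f_\theta$ be the pdf proportional to $f_*e^{\psi_\theta}$.

The moments of $f_\theta$ of orders $1\le|j|<m$ depend continuously on $\theta$, and are fewer than the coordinates of $\theta$. By the Borsuk–Ulam theorem there is a $\theta$ for which $f_\theta$ and $f_{-\theta}$ have the same moments of all orders below $m$. Write $f_\theta/f_{-\theta}=\exp(2\psi_\theta-\kappa)$. As $|\psi_\theta|\le1$ on $\mathbb R^d$,

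$$|\kappa|\le C\int|\psi_\theta|f_*,\qquad|f_\theta-f_{-\theta}|\asymp|2\psi_\theta-\kappa|\,f_*.\tag{8.2}$$

From $|\sigma(x)|\le|x|/\ell$ and (4.2), we get $\int\psi_\theta^2f_*\le C^m\varepsilon^2$. By (8.2) and Cauchy–Schwarz, the moments of order $s\ge m$ of the two densities differ by at most $C^s\varepsilon s^{s/p}$. So (3.12) and (4.3) give

$$\int\frac{(Kf_\theta-Kf_{-\theta})^2}{Kf_{-\theta}}\le C\varepsilon^2\sum_{s\ge m}(Cs^{-2\beta})^s\preceq n^{-2\mu'(\alpha+\beta)}=n^{-\mu'/\mu}.$$

The left side is thus $o(1/n)$, and the total variation distance between the two laws of the sample tends to zero. By Le Cam's two-point argument, the minimax risk is at least $(\frac12-o(1))\|f_\theta-f_{-\theta}\|_1$.

On the cube $[-\ell,\ell]^d$ we have $f_*\ge C^{-m}$. There $\sigma$ is one-to-one, its Jacobian is at most one, and its image contains the ball of radius $\frac12$. By (8.2) and Lemma 3.11,

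$$\|f_\theta-f_{-\theta}\|_1\ge C^{-m}\int_{|t|\le1/2}\Big|2\varepsilon\sum_j\theta_jt^j-\kappa\Big|\,dt\ge C^{-m}\varepsilon=n^{-\mu'\alpha+o(1)}.$$

Since $\mu'>\mu$ was arbitrary and $a=\mu\alpha$, the result follows. □

## 9. Proof of the converse theorem

The argument follows the pattern of Bernstein's inverse theorems in approximation theory: we show that the potentials of the estimators form a rapidly convergent sequence of entire functions.

**PROOF OF THEOREM 2.6.** Sufficiency in (b) follows from Theorem 2.4(a), with $\rho$ close to $p$ and $A$ enlarged. We prove (a) and necessity in (b) together.

Suppose that Good's estimator converges polynomially. For each large $n$, select one sample and one $h\ge n^{-b}$ for which the error is at most twice its expectation. Call the resulting solution $u_n$ and its potential $V_n$. By (3.5), for some $0<c<1$,

$$\|u_n-w\|_2\le n^{-c},\qquad\Delta u_n=V_nu_n,\qquad|V_n(z)|\le Cn^{2b}e^{|z|^2/2}.\tag{9.1}$$

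Fix $0<\vartheta<\frac12$, with $\vartheta>1/p$ in case (b). Let $m\sim\mu N/\log N$, where now $\mu(\frac12-\vartheta)>2b+1$. Let $P$ and $\tilde P$ be the Taylor polynomials of degree $m$ of $V_n$ and $V_{2n}$. Cauchy's estimate on the polydisc of radius $\sqrt m$ gives, for large $n$,

$$|V_n-P|+|V_{2n}-\tilde P|\le C^mn^{2b}(N^\vartheta/\sqrt m)^m\le n^{-1},\qquad|z|\le N^\vartheta.\tag{9.2}$$

In case (a), fix $\ell\ge1$ and $\varepsilon>0$ such that $w>2\varepsilon$ on a subset of $\{|x|\le\ell/2\}$ of positive measure. In case (b), take $\ell=m^{1/p}$ and $\varepsilon=C^{-m}$, so that $w>2\varepsilon$ on that whole ball. In both cases Chebyshev's inequality shows that each of $u_n$ and $u_{2n}$ exceeds $\varepsilon$ on a fixed proportion of the ball.

For a real polynomial $\Pi$ of degree at most $m$, let $\|\Pi\|$ be the largest modulus of a coefficient of $\Pi(\ell\,\cdot)$. Let $u$ be $u_n$ or $u_{2n}$. We claim that for smooth $F_1$ and $F_2$,

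$$\Pi u=\Delta F_1+F_2\ \text{ on }\{|x|\le\ell\}\quad\Longrightarrow\quad\|\Pi\|\preceq\|F_1\|_2+\|F_2\|_2,\tag{9.3}$$

with the $L^2$ norms taken over $\{|x|\le\ell\}$. Indeed, with $\zeta=(1-|x/\ell|^2)^2$, two integrations by parts on this ball give

$$\int\zeta\,\Pi^2u=\int F_1\,\Delta(\zeta\Pi)+F_2\,\zeta\Pi.$$

By Lemma 3.11 the left side is at least $C^{-m}\|\Pi\|^2$. The right side is at most $C^m\|\Pi\|(\|F_1\|_2+\|F_2\|_2)$. This proves (9.3).

Apply (9.3) to $Pu_n=\Delta u_n+(P-V_n)u_n$. We get $\|P\|\preceq1$, and so $|V_n|\preceq1$ on $\{|x|\le\ell\}$. Next,

$$(V_{2n}-V_n)u_{2n}=\Delta(u_{2n}-u_n)-V_n(u_{2n}-u_n),$$

so that (9.1)–(9.3) give $\|\tilde P-P\|\preceq n^{-c}$.

Choose $\eta>0$ so small that $\eta\mu\le c/2$ and $\ell N^\eta\le N^\vartheta$ for large $n$. For complex $z$ with $|z|\le\ell N^\eta$, we have $|\tilde P(z)-P(z)|\preceq n^{-c}N^{\eta m}\preceq n^{-c/2}$. Hence, for large $n$,

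$$|V_{2n}(z)-V_n(z)|\le n^{-c/3},\qquad|z|\le N^s,$$

where $s=\eta$ in case (a) and $s=1/p+\eta/2$ in case (b). Note that $s<\frac12$.

Along $n=2^k$, the $V_n$ therefore converge locally uniformly on $\mathbb C^d$ to an entire function $V$. By (9.1), $|V(z)|\le Cn^{2b+1/2}$ for $|z|\le N^s$. Thus $\log|V(z)|\le C(1+|z|^{1/s})$, so $V$ has order at most $1/s$. In case (b) this is less than $p$. Finally, passing to the limit in (9.1) gives $\Delta w=Vw$ in the sense of distributions, so $w$ has a smooth positive version. □

## 10. Comparison with kernel estimators

In this section a hat denotes the Fourier transform.

**PROOF OF THEOREM 2.7.** If $f_o$ is normal, Theorem 2.5 applies. Polynomial convergence of kernel estimators is classical, and holds for every finite mixture of normal densities. Indeed, take $\hat k_n(t)=\chi(t/\sqrt N)e^{|t|^2/2}$, where $\chi$ is smooth and even, equals one near zero, and vanishes for $|t|\ge\frac12$. The transform of the error is

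$$\hat k_n(\hat G_n-\hat g_o)-\{1-\chi(t/\sqrt N)\}\hat f_o.$$

In $W^{d,2}$, the first term has expected norm $\preceq n^{-3/8}$ and the second has norm $\mathcal O(n^{-c})$. It remains to use $\|F\|_1\le C\|\hat F\|_{W^{d,2}}$.

Conversely, suppose that both methods converge polynomially. Let $r_n=\mathcal O(n^{-c})$ be the risk of the kernel estimator. For each $t$ we have $\mathbb E|\hat k_n\hat G_n-\hat f_o|\le r_n$, and hence

$$|\hat k_n\hat g_o-\hat f_o|\le r_n,\qquad|\hat k_n|\ \mathbb E|\hat G_n-\hat g_o|\le2r_n.$$

If $|t|^2\ge N$, then $|\hat g_o(t)|\le n^{-1/2}$. Moreover, $|\hat G_n(t)-\hat g_o(t)|$ has second moment at least $1/(2n)$ and fourth moment at most $C/n^2$, so its mean is at least $n^{-1/2}/C$. It follows that $|\hat f_o(t)|\le Cr_n$. Taking $n=\lfloor e^{|t|^2}\rfloor$ gives $|\hat f_o(t)|\le Ce^{-c|t|^2}$. Thus $f_o$ and its first partial derivatives are entire and bounded by $Ce^{C|z|^2}$. Since $f_o$ is a pdf, none of them vanishes identically.

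We need a simple version of Nevanlinna's lemma on the logarithmic derivative. Let $F$ be any one of these functions. For $r\ge1$, the functions $U_r(z)=r^{-2}\log|F(rz)|$ are subharmonic on $\mathbb C^d=\mathbb R^{2d}$ and locally uniformly bounded above. If $F(z_o)\ne0$, then $U_r(z_o/r)\to0$. So by the submean inequality the $U_r$ are bounded in $L^1_{\rm loc}$. The positive measures $\Delta U_r$ are then locally bounded, and by the Riesz representation the gradients of the $U_r$ are bounded in $L^1_{\rm loc}$. In other words,

$$\text{the mean of }|\nabla F|/|F|\text{ over }\{z\in\mathbb C^d:|z|\le2r\}\text{ is }\mathcal O(r).\tag{10.1}$$

By Theorem 2.6(a), $V$ is entire. By analytic continuation, almost everywhere on $\mathbb C^d$,

$$V=\sum_{k=1}^d\Big\{\frac12\,\frac{\partial_k^2f_o}{\partial_kf_o}\,\frac{\partial_kf_o}{f_o}-\frac14\Big(\frac{\partial_kf_o}{f_o}\Big)^2\Big\}.$$

So by (10.1) the subharmonic function $|V|^{1/2}$ has mean $\mathcal O(r)$ over $\{|z|\le2r\}$. Hence $V=\mathcal O(r^2)$ on $\{|z|\le r\}$, and $V$ is a polynomial of degree at most two.

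Apply (3.2) to the translates of an even test function $\zeta$ with $\|\zeta\|_2=1$. Since $\int V(x+t)\zeta(t)^2\,dt=V(x)+\text{const}$, we see that $V$ is bounded below on $\mathbb R^d$. After a rigid motion, $V=\sum_k\lambda_kx_k^2+\text{const}$ with $\lambda_k\ge0$. If some $\lambda_k$ were zero, $-\Delta+V$ would have no eigenfunction in $L^2$. So $-\Delta+V$ is a harmonic oscillator, and its positive eigenfunction $w$ is Gaussian. □

**PROOF OF THEOREM 2.8.** Let $r$ be the maximal risk; we may assume $r\le1$. For a positive integer $j$, put

$$\tau(y)=\int\Lambda_n(x,y)e^{-\mathrm ijx_1}\,dx,\qquad F_\theta=\int f_\theta(x)e^{-\mathrm ijx_1}\,dx.$$

Then $\mathbb E_\theta|\int\tau\,dG_n-F_\theta|\le r$. Choose $T=C\sqrt N$ such that $\mathbb P_\theta(|Y|>T)\le n^{-2}$ for all $\theta$, and condition on the event that all $|Y_i|\le T$. The sample is still iid, and the expected error is at most $2r$. So the conditional mean of $\tau(Y_1)$ is within $2r$ of $F_\theta$. By Jensen's inequality given $Y_1$, the conditional mean absolute deviation of $\tau(Y_1)$ is at most $4nr$. Since $Kf_\theta\ge n^{-C}$ on $\{|y|\le T\}$ by (4.3), we conclude that

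$$\Big|\int_{|y|\le T}\tau\,Kf_\theta-F_\theta\Big|\le2r+n^{-2},\qquad\int_{|y|\le T}|\tau|\le n^{C_2},\tag{10.2}$$

with $C_2$ independent of $j$.

Let $c_\theta\asymp1$ be the normalizing factor in $f_\theta$, and let $e_j(x)=\exp(-|x|^p+\mathrm ijx_1)$. The average of $e^{\mathrm ij\theta}f_\theta/c_\theta$ over $\theta$ is $I_je_j$, where $I_j\ge2^{-j}/j!$ is the $j$th Fourier coefficient of $e^{\cos\theta}$. Averaging in (10.2) gives

$$I_j\,\Big|\int_{|y|\le T}\tau\,Ke_j-\int e^{-|x|^p}dx\Big|\le C(r+n^{-2}).\tag{10.3}$$

As $p$ is even, $|x|^p$ is a polynomial. After the shift $x_1\mapsto x_1+\mathrm it$, its real part is at least $\frac12|x|^p-Ct^p$. Shifting the contour in the convolution therefore gives

$$\|Ke_j\|_\infty\le\exp(Ct^p+t^2/2-jt),\qquad t>0.$$

Take $t=N^{1/p}$ and $j=\lceil C_3N^{1-1/p}\rceil$, with $C_3$ large. By (10.2), the first integral in (10.3) then tends to zero. Hence $r\ge C^{-1}2^{-j}/j!-n^{-2}$, which gives the stated bound. □

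## REFERENCES

BRUDNYI, YU. A. and GANZBURG, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* **7** 345–356.

BURGER, M. and OSHER, S. (2004). Convergence rates of convex variational regularization. *Inverse Problems* **20** 1411–1421.

BUTUCEA, C. and TSYBAKOV, A. B. (2008). Sharp optimality in density deconvolution with dominating bias. I. *Theory Probab. Appl.* **52** 24–39.

CAI, Y., GU, H. and KENNEY, T. (2021). Deconvolution density estimation with penalised MLE. arXiv:2105.11205.

CARROLL, R. J. and HALL, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* **83** 1184–1186.

DE MONTRICHER, G. F., TAPIA, R. A. and THOMPSON, J. R. (1975). Nonparametric maximum likelihood estimation of probability densities by penalty function methods. *Ann. Statist.* **3** 1329–1348.

EFRON, B. (2016). Empirical Bayes deconvolution estimates. *Biometrika* **103** 1–20.

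EGGERMONT, P. P. B. (1993). Maximum entropy regularization for Fredholm integral equations of the first kind. *SIAM J. Math. Anal.* **24** 1557–1576.

EGGERMONT, P. P. B. and LARICCIA, V. N. (1999). Optimal convergence rates for Good's nonparametric maximum likelihood density estimator. *Ann. Statist.* **27** 1600–1615.

FAN, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19** 1257–1272.

GHOSAL, S. and VAN DER VAART, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29** 1233–1263.

GILBARG, D. and TRUDINGER, N. S. (1983). *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, Berlin.

GOOD, I. J. (1971). A nonparametric roughness penalty for probability densities. *Nature* **229** 29–30.

KIM, T. and SEN, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

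KOO, J.-Y. and CHUNG, H.-Y. (1998). Log-density estimation in linear inverse problems. *Ann. Statist.* **26** 335–362.

LACOUR, C. (2006). Rates of convergence for nonparametric deconvolution. arXiv:math/0611692.

LEPSKII, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

PENSKY, M. and VIDAKOVIC, B. (1999). Adaptive wavelet estimator for nonparametric density deconvolution. *Ann. Statist.* **27** 2033–2053.

SPRUNG, B. and HOHAGE, T. (2019). Higher order convergence rates for Bregman iterated variational regularization of inverse problems. *Numer. Math.* **141** 215–252.

WAGER, S. (2015). The efficiency of density deconvolution. arXiv:1507.00832.

WERNER, F. and HOHAGE, T. (2012). Convergence rates in expectation for Tikhonov-type regularization of inverse problems with Poisson data. *Inverse Problems* **28** 104004.

WU, Y. and YANG, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.
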